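\documentclass{amsart}
\usepackage{a4wide,amssymb}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Qcal{\mathcal{Q}}
\def\Ncal{\mathcal{N}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title[Channel Fragmentation under Linear Scan]{Ergodicity and the Mean-Field Limit of Channel Fragmentation under Linear Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Dynamic Spectrum Access, as in linked-list storage allocation, a request may be served by many disjoint fragments. We study the model of Coffman, Robert, Simatos, Tarumi and Zussman: the system is saturated, request sizes are uniform on $(0,\alpha]$, residence times are exponential, and each request takes the leftmost free bandwidth (Linear Scan). We prove that the process is ergodic for $\alpha\le 1/2$, the case they left open. We then determine its equilibrium as $\alpha\to0$. A typical channel converges to a random measure, whose law is the unique solution of a fixed-point equation. The number of fragments, multiplied by $\alpha^2$, converges to a constant that we express through this fixed point, and we obtain the limiting distribution of the positions and ages of the fragment boundaries. The position of the first gap converges in law. Finally, the limiting channel is a fractal: its support has Hausdorff dimension exactly $1/2$.
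\end{abstract}

\maketitle

\section{Introduction}

A radio with Dynamic Spectrum Access need not find one wide band, since it can assemble its channel from several narrow ones. Linked-list storage allocation treats files in the same way. Small holes are then never wasted. However, every allocation leaves a new boundary in the spectrum, and later requests inherit these boundaries.

Coffman, Robert, Simatos, Tarumi and Zussman~\cite{CRSTZ} proposed a basic model of this effect. The spectrum is the unit interval, an inexhaustible queue holds requests with sizes uniform on $(0,\alpha]$, and channels are held for exponential times. They proved that, for each $\alpha$, the number of fragments has an exponential moment that stays bounded in time. They also proved that there is a unique equilibrium when $\alpha>1/2$. That proof waits for the whole spectrum to be released, which cannot happen when $\alpha\le1/2$.

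The case of practical interest is that of small $\alpha$, and there their picture rests mainly on simulation. Under the standard rule, Linear Scan, the number $F$ of fragments appeared to concentrate around a multiple of $\alpha^{-2}$, and they conjectured a Normal law with this centering. They also found that the position of the first gap hardly depends on $\alpha$, staying near $0.64$. These observations suggest that the process has a limit as $\alpha\to0$. The goal of this paper is to construct that limit and to prove convergence to it.

\subsection*{Main Results}

All results concern the model above under Linear Scan. Our starting point is that, for each position $x$, the amounts of bandwidth that the channels hold to the left of $x$ evolve by a monotone rule that conserves their sum.

We first show that \emph{the process is ergodic for every $\alpha\le1/2$} (Theorem~\ref{thm:erg}). From any state with polynomially many fragments in $1/\alpha$, it is close to equilibrium in total variation after time $O(\alpha^{-1}\log\alpha^{-1})$. Together with~\cite{CRSTZ}, this gives a unique equilibrium for all $\alpha$.

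Next, we show that \emph{the equilibrium has a mean-field limit} as $\alpha\to0$ (Theorem~\ref{thm:mf}). Viewed as a measure on the spectrum, a typical channel converges in law to the unique solution of a fixed-point equation. The free bandwidth and the position of the first gap converge as well.

Our main result is a \emph{law of large numbers for the number of fragments} (Theorem~\ref{thm:lln}). Let $p$ be the distribution function of the right endpoint of the limiting channel. Let $\eta(\rho)$ be the limiting mean free bandwidth in $[0,\rho]$, in units of $\alpha$. In equilibrium,
\[
\alpha^2F\longrightarrow\beta=\int_0^1\frac{dp(\rho)}{\eta'(\rho)}\in(0,\infty)\qquad\text{in mean, as }\alpha\to0.
\]
The reason is that boundaries are created near $\rho$ at rate $2\alpha^{-1}dp(\rho)$, and each is erased at an average rate $2\alpha\eta'(\rho)$. The second rate is the delicate one. A boundary outlives about $1/\alpha$ generations of channels, and one must show that the points next to it are free as often as ordinary points are.

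Finally, \emph{the limiting channel is a fractal of dimension $1/2$} (Theorem~\ref{thm:dim}). It is neither confined to a few bands nor spread evenly: among $n$ equal sub-bands, it meets $O(\sqrt n)$ on average.

The fixed point is characterized but not computed in closed form. Of the Normal law conjectured in~\cite{CRSTZ}, we prove the first-order statement that $\alpha^2F$ tends to a constant. We do not settle the fluctuations.

\subsection*{Related Work}

The closest work is~\cite{CRSTZ} and its journal version~\cite{CRSTZ2}. We use their balance between the creation and the removal of boundaries, which gave their version of Knuth's 50\% rule~\cite{Knuth}. The process of channel sizes, without positions, was analyzed by Kipnis and Robert~\cite{KR}.

When requests cannot be split, the question is wasted space. Stochastic results of that kind go back to Coffman, Kadota and Shepp~\cite{CKS}, and Ernst, Stolyar and Wang~\cite{ESW} obtained the large-scale limit of first fit for a class of discrete size distributions. Bender et al.~\cite{Bender} give worst-case bounds for allocators that may split requests. None of these papers describes the limit considered here.

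Several of our tools are classical. Monotone conservative maps do not increase $\ell^1$ distances~\cite{CT}. The cancellation of discrepancies of opposite signs is Liggett's method for the exclusion process~\cite{Liggett}, and a similar contraction gives uniqueness of fixed points for queues~\cite{Chang}. The point tagged in Section~\ref{sec:frag} plays the role of a second-class particle. Our averaging over a fast component follows Hunt and Kurtz~\cite{HK}, and our fixed-point equation is akin to the recursive distributional equations surveyed in~\cite{AB}. Blocks that merge and are cut into left and right parts also appear in the genealogy of a recombining chromosome~\cite{WH,LMS}. There a block is cut at a rate given by its diameter, whereas here the cutting is governed by its mass.

\subsection*{Organization of the Paper}

Section~\ref{sec:model} defines the model. Section~\ref{sec:stab} proves ergodicity, and Section~\ref{sec:mf} establishes the mean-field limit. Section~\ref{sec:frag} counts the fragments. Section~\ref{sec:dim} computes the dimension of a channel, and Section~\ref{sec:conc} lists open questions.

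\section{The Model}\label{sec:model}

\subsection*{System Model}

We stretch the spectrum by the factor $L=1/\alpha$ and assume throughout that $L\ge2$. The spectrum is thus $[0,L)$, and request sizes are independent and uniform on $(0,1)$. Each channel departs when its own Poisson clock of rate $1$ rings. The free part of the spectrum is called the \emph{pool}, and its measure is $h$. The request at the front of the queue is called the \emph{head}, and its size is $w$.

A \emph{step} begins with a departure, which returns a channel to the pool. Then, as long as $w\le h$, the head is admitted and a new head is drawn. An admitted request receives the leftmost part of the pool of measure $w$. The right endpoint of this part is its \emph{threshold}. An \emph{admission step} is a step with at least one admission.

The first admission of a step leaves $h<1$. Hence the number of admissions in a step, which is also the number of requests drawn, is stochastically dominated by
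\[
Z=\min\{n:U_1+\dots+U_n>1\},
\]
where the $U_i$ are independent uniforms. We have $\P(Z>n)=1/n!$ and $\E Z=e$.

\subsection*{Notation and State Space}

\begin{defi}
A state $\omega$ consists of a partition of $[0,L)$ into \emph{containers} and a number $w\in(h,1]$. The containers are the pool and $R$ channels with sizes in $(0,1]$, and each is a finite union of intervals $[a,b)$. A \emph{cut} is a point of $(0,L)$ whose left and right sides lie in different containers.
\end{defi}

The maximal intervals of the channels are the \emph{fragments}, and those of the pool are the \emph{gaps}. Their numbers are $F$ and $G$. We write $\sigma=F+G$, so there are $\sigma-1$ cuts. The Markov process of states is $(X(t))$.

An admission creates at most one cut, at its threshold. Except perhaps for the initial head, it almost surely does create one. A cut disappears exactly when one of its sides is in the pool and the channel on the other side departs.

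For a container $\Gamma$ put $y_\Gamma(x)=|\Gamma\cap[0,x)|$, and write $H(x)$ for this quantity when $\Gamma$ is the pool. The departure of $\Gamma$ adds $y_\Gamma(x)$ to $H(x)$. An admission divides $H(x)$ into
\begin{equation}\label{eq:split}
H(x)\wedge w\ \text{ for the new channel},\qquad (H(x)-w)^+\ \text{ for the pool}.
\end{equation}
Both parts are nondecreasing in $H(x)$. Below, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Stability Results}\label{sec:stab}

\begin{theorem}\label{thm:erg}
For every $L\ge2$, the process $(X(t))$ has a unique stationary distribution $\pi$, and for every state $\omega$,
\[
\big\|\P_\omega(X(t)\in\cdot)-\pi\big\|_{TV}\le C\big(\sigma(\omega)+L^2\big)e^{-ct/L}.
\]
In particular, the process is positive Harris recurrent.
\end{theorem}

We first bound the time needed to bring two objects into the same container. We then couple the channel sizes of two copies of the process, and finally their fragments.

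\subsection*{Meeting Times}

\begin{lemma}\label{lem:adm}
From any state, an admission occurs within time $3/L$ with probability at least $1/21$.
\end{lemma}

\begin{proof}
The occupied measure $V=L-h$ satisfies $V\ge L/2$ and $w-h\le V/L$. Put $q=3/(2L)\le3/4$, and let $D$ be the total size of the initial channels that depart by time $-\log(1-q)\le3/L$. Then $\E D=qV\ge3/4$ and $\E D^2\le(\E D)^2+\E D$. Since $V/L=\frac23\E D$, the Paley--Zygmund inequality gives $\P(D\ge V/L)\ge\frac19\cdot\frac37$.
\end{proof}

\begin{defi}
A \emph{marker} is an object held by a container. It passes to the pool when its channel departs. While in the pool, it may pass to any newly admitted channel, by any rule that does not look at future clock rings or undrawn requests. Two markers \emph{meet} when they are in the same container, possibly in the middle of a step.
\end{defi}

\begin{lemma}\label{lem:meet}
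From any state, the probability that two markers have not met by time $t$ is at most $Ce^{-ct/L}$.
\end{lemma}

\begin{proof}
Put $\varepsilon=1/16$, $J_1=(3/4-\varepsilon,3/4)$ and $J_2=(1-\varepsilon,1)$, and let $J$ be either interval. An admission step is \emph{steered to $J$} if all requests admitted in it after the first have size at most $1/2$, and it ends with $h<\varepsilon$ and $w\in J$. This has conditional probability at least $\varepsilon^3/4$. Indeed, let $h'<1$ be the free measure after the first admission. If $h'<\varepsilon$, draw a request in $J$. Otherwise, draw two in $((h'-\varepsilon)/2,h'/2)$ and then one in $J$.

By Markov's inequality, the channels present at a given moment release less than $\varepsilon$ during the next $\varepsilon/(2L)$ time units with probability at least $1/2$. Since clocks are independent, we get the following.
\begin{itemize}
\item[(i)] With probability at least $c/L$, a given channel departs within time $\varepsilon/(2L)$, and the other channels now present release less than $\varepsilon$ in that time.
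\end{itemize}
For large $L$ we can say more.
\begin{itemize}
\item[(ii)] If $L\ge126$, then with probability at least $c$ a given channel departs within time $4$ from a state with $h<2\varepsilon$ and $w\in J$.
\end{itemize}
To see this, consider $\lfloor L\rfloor$ consecutive slots of length $4/L$. The channel is present at the start of a given slot with probability at least $e^{-4}$. With conditional probability at least $1/21-3/L\ge1/42$, an admission step then occurs within time $3/L$ and before its departure. Steer this step to $J$ and apply (i). Each slot contributes at least $c/L$, and these events are disjoint.

Call the first marker \emph{trapped} if, at the end of a step, it is in the pool and $w-h\ge\varepsilon$. If so, (i) applied to the channel of the second marker produces a meeting with probability at least $c/L$. It therefore suffices to trap the first marker within time $C$ with probability at least $c$, from any state. We do this in three stages, using Lemma~\ref{lem:adm} to bound each wait for an admission step.

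First, steer the next admission step to $J_1$. The marker is then trapped or in a channel. Second, let this channel depart while $w\in J_1$, and steer to $J_1$ the first admission step at or after this departure. The marker is then trapped or in a channel of size at most $3/4$. Third, let that channel depart from a state with $h<2\varepsilon$ and $w\in J_2$. This leaves $w-h\ge1/4-3\varepsilon=\varepsilon$, so the marker is trapped.

For $L\ge126$, the two departures are provided by (ii). For $L<126$, the bound in (i) is itself a constant, so we apply (i) right after a steered step. In this case we insert one more admission step, steered to $J_2$, before the third stage. Its first admitted request is in $J_1$, so the marker is again trapped or in a channel of size at most $3/4$.
\end{proof}

\subsection*{Coupling the Channel Sizes}

The \emph{size state} consists of $w$ and the sizes of the channels.

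\begin{lemma}\label{lem:size}
\begin{enumerate}
\item[(a)] $\E_\omega R(t)\le R(0)e^{-t}+CL$ and $\E_\omega R(t)^4\le C(R(0)+L)^4$.
\item[(b)] Under a stationary distribution, as $L\to\infty$, $R/(2L)\to1$ in mean square, and the empirical distribution of the channel sizes tends in probability to the uniform distribution.
\item[(c)] Two copies of the process can be coupled so that their size states agree from time $t$ on, except with probability $C(R(0)+R'(0))e^{-ct}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form a list of items. It begins with the initial channels and the initial head, which are called \emph{private}. It continues with infinitely many \emph{common} items with independent uniform sizes. Every item has a Poisson clock, and is erased at a ring unless it is the head at that moment. The channels are the longest prefix of the list with total size at most $L$, and the head is the next item. Erasing items behind the head does not affect the law of the process, because their sizes have not been examined.

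Call a common item \emph{intact} if its clock has not rung. At a fixed time, the intact items have independent uniform sizes. The number $Y(t)$ of other items in the list increases at rate at most $1$ and decreases at rate at least $Y(t)-1$. So $Y(t)-1$ is dominated by the sum of a binomial$(R(0),e^{-t})$ variable and a Poisson$(1)$ variable. The channels consist of at most $Y(t)$ such items and a prefix of the intact sequence with total size in $[L-1-Y(t),L]$. Parts (a) and (b) now follow from the law of large numbers and the usual moment bounds for renewal counts. For (b), let $t\to\infty$ first.

For (c), give both copies the same common items and clocks. Call an item \emph{unmatched} if it is in exactly one list. Such an item is always a channel or the head of that list. The number $D$ of unmatched items increases only when the clock of a head rings, hence at rate at most $2$. It decreases at rate at least $D-2$. Once $D=0$, the size states agree forever. In view of this linear drift, it suffices to reach $D=0$ from $D\le k$ within time $2$, with a probability bounded below in terms of $k$ alone.

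Suppose that $L$ exceeds a large absolute constant. By Lemma~\ref{lem:adm}, with probability at least $1/2$ both heads are admitted within time $1/8$ and no clock of a head rings in that time. All unmatched items are then channels. With probability bounded below in terms of $k$, they all depart in the next time unit while no clock of a head rings.

For the remaining bounded range of $L$, restart the construction with fresh common items at each integer time, until the size states agree. By (a), $R+R'$ has a geometric drift toward a bounded set. From that set, the following has probability bounded below: the private channels depart in the first half of the time unit, the clocks of the two initial heads ring in the second half, and no common item rings while it is a head. Then $D=0$.
\end{proof}

The two sides of a cut are markers, and the cut disappears when they meet. Cuts are created at rate at most $eR$. Lemmas~\ref{lem:meet} and~\ref{lem:size}(a) therefore give
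\begin{equation}\label{eq:sigma}
\E_\omega\sigma(t)\le C\sigma(\omega)e^{-ct/L}+CL^2 .
\end{equation}

\subsection*{Coupling the Fragments}

\begin{proposition}\label{prop:couple}
Let $\omega,\omega'$ have the same size state. Pair their containers accordingly, and run both copies with the same clocks and requests. Then
\[
\P(X(t)\ne X'(t))\le C\big(\sigma(\omega)+\sigma(\omega')+L\big)e^{-ct/L}.
\]
\end{proposition}

\begin{proof}
Call a function of $t$ \emph{negligible} if it is at most $C(\sigma(\omega)+\sigma(\omega')+L)^Ce^{-ct/L}$. It suffices to show that the probability is negligible, since a probability is at most its own $C$-th root.

\smallskip\noindent\emph{First step: the differences become small.}
Fix $x$ and put $\delta_\Gamma=y_\Gamma(x)-y'_\Gamma(x)$ for each pair of containers. These numbers sum to zero. Let $\Delta_t(x)=\sum_\Gamma\delta_\Gamma^+$. A departure adds two of the numbers together. By~\eqref{eq:split}, an admission divides one of them into two parts of the same sign. So $\Delta_t(x)$ is nonincreasing in $t$.

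If $\Delta_0(x)>0$, put a marker in $\Gamma$ with probability $\delta_\Gamma^+/\Delta_0(x)$. When its container takes part in the merging of $\delta_1$ and $\delta_2$, let it survive with probability $(\delta_1+\delta_2)^+/(\delta_1^++\delta_2^+)$. At an admission, let it follow the two parts in proportion to their sizes. Given the two trajectories, it is alive and in $\Gamma$ with probability $\delta_\Gamma^+/\Delta_0(x)$ at all times. Independently, define a second marker from the negative parts. The two cannot meet and both remain alive. By Lemma~\ref{lem:meet},
\[
\E\big(\Delta_t(x)/\Delta_0(x)\big)^2\le Ce^{-ct/L}.
\]
Thus $\E\Delta_t(x)$ is negligible, uniformly in $x$.

\smallskip\noindent\emph{Second step: requests avoid small sets.}
When a request is drawn, condition on the past and on the order in which the present channels will depart. This determines the at most $R+1$ pairs of pools from which it might be served, and its size is still uniform. Suppose that for each such pair a set of sizes of measure at most $B_t$ is declared \emph{bad}, where $t$ is the time of the draw. Assume that $B_t\le L$ is adapted and nonincreasing, with negligible mean. The mean number of bad requests drawn after time $t$ is then at most
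\[
C\int_t^\infty\E\big[(R(s)+1)^2B_s\big]\,ds .
\]
This is negligible by the Cauchy--Schwarz inequality and Lemma~\ref{lem:size}(a). By Lemma~\ref{lem:adm}, the head at time $t/2$ is admitted by time $t$ except with negligible probability. So the probability that any bad request is admitted after time $t$ is negligible.

\smallskip\noindent\emph{Third step: the differences vanish.}
Declare $w$ bad if it lies strictly between $H(x)$ and $H'(x)$, and take $B_t=\Delta_t(x)$. At time $t/2$, put a marker in each container. Let markers leave the pool when $w\ge H(x)\vee H'(x)$. In the absence of bad admissions, the numbers $\delta_\Gamma$ are never divided, and they travel with these markers. Once all pairs of markers have met, all the numbers have been added together, so $\Delta_t(x)=0$. By Lemma~\ref{lem:meet} and a union bound, $\P(\Delta_t(x)>0)$ is negligible.

The set $O_t=\{x:\Delta_t(x)>0\}$ is a finite union of open intervals, and it decreases with $t$. We have shown that $\E|O_t|$ is negligible.

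\smallskip\noindent\emph{Fourth step: the states coincide.}
Now declare a request bad if its threshold $\xi$ in the first copy lies in the closure of the current set $O_t$, or is not interior to a gap. Take $B_t=|O_t|$. If the request is not bad, then $H=H'$ near $\xi$, and this function is strictly increasing there. So the threshold is $\xi$ in both copies, and the point $\xi$ remains in both pools.

Suppose that no bad request is admitted after time $t/2$. Both copies then use the same thresholds, so a point that lies in paired containers does so forever. This applies to every cut created after $t/2$. Consider the point $0$, or a cut present in either copy at time $t/2$. Its containers in the two copies define two markers. By Lemma~\ref{lem:meet} and~\eqref{eq:sigma}, all these pairs have met by time $t$, except with negligible probability. The two partitions then agree at $0$ and at every cut of either one, so they are equal.
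\end{proof}

\subsection*{Proof of Theorem~\ref{thm:erg}}

Use Lemma~\ref{lem:size}(c) up to time $t/2$ and Proposition~\ref{prop:couple} afterward. With~\eqref{eq:sigma}, this gives
\[
\big\|\P_\omega(X(t)\in\cdot)-\P_{\omega'}(X(t)\in\cdot)\big\|_{TV}\le C\big(\sigma(\omega)+\sigma(\omega')+L^2\big)e^{-ct/L}.
\]
Integrate $\omega'$ against $\P_\omega(X(s)\in\cdot)$ and use~\eqref{eq:sigma} again. The laws of $X(t)$ are Cauchy in total variation, at the stated rate. Their limit is stationary and does not depend on $\omega$, so it is the only stationary distribution. Convergence in total variation from every state implies positive Harris recurrence. \qed

\medskip
By~\eqref{eq:sigma}, $\E_\pi\sigma\le CL^2$. In equilibrium, cuts are created at rate $\E_\pi R$. They disappear at a rate equal to the number of cuts with a side in the pool, which is at least $2G-2$. As in~\cite{CRSTZ}, the two rates balance, so
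\begin{equation}\label{eq:FG}
\E_\pi F\le CL^2,\qquad \E_\pi G\le CL .
\end{equation}

\section{The Limit of Small Requests}\label{sec:mf}

The \emph{profile} of a container $\Gamma$ is the measure $m_\Gamma(A)=|\Gamma\cap LA|$ on $[0,1]$. Let $\mathcal M$ be the compact space of measures $m$ on $[0,1]$ with mass $|m|\le1$, with the weak topology. Put
\[
N=2L,\qquad \mu=\frac1N\sum_{\text{channels }\Gamma}\delta_{m_\Gamma}.
\]
Let $\Qcal$ be the set of laws on $\mathcal M$ under which $|m|$ is uniform on $(0,1)$ and $\E\,m[0,\rho]=\rho/2$ for all $\rho$. It is compact and convex.

\begin{defi}
The \emph{pool chain} fed by $Q\in\Qcal$ has states $(P,w)$ with $P\in\mathcal M$ and $h=|P|\le w\le1$. In one step, an independent \emph{input} with law $Q$ is added to $P$. Then, as long as $w\le|P|$, the measure with distribution function $P[0,\rho]\wedge w$ is removed from $P$ as an \emph{output}, and $w$ is replaced by a fresh uniform variable. We write $T(Q)$ for the intensity measure of the outputs of one step of the stationary chain.
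\end{defi}

Lemma~\ref{lem:pool} below shows that $T$ is well defined and maps $\Qcal$ to itself.

\begin{theorem}\label{thm:mf}
The equation $T(Q)=Q$ has a unique solution $Q_*$ in $\Qcal$. Let $P_*$ be the stationary pool of the chain fed by $Q_*$. Under $\pi$, as $L\to\infty$:
\begin{enumerate}
\item[(a)] $\mu\to Q_*$ in probability, and the profile of the pool converges in law to $P_*$;
\item[(b)] the left endpoint of the first gap, divided by $L$, converges in law to $\min\operatorname{supp}P_*$.
\end{enumerate}
\end{theorem}

We first study the pool chain and show that $T$ is a strict contraction. We then compare the chain with the finite system.

\subsection*{The Pool Chain}

\begin{lemma}\label{lem:pool}
The pool chain has a unique stationary law, and converges weakly to it, uniformly in $Q$ and in the initial state. In the stationary chain, $(h,w)$ has density $2$ on $\{0<h<w<1\}$. Given $P$, the head $w$ is uniform on $(h,1)$. For each fixed $\rho$, almost surely $P(\{\rho\})=0$. Moreover, $T(Q)\in\Qcal$.
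\end{lemma}

\begin{proof}
The requests define a renewal process with uniform spacings. The numbers $h$ and $w$ are the age and the length of its current interval, at a time equal to the total mass of the inputs so far. The stationary renewal process gives the stated density.

Two renewal processes with the same absolutely continuous spacing law, and delays in $[0,1]$, can be coupled to coincide after a time that is tight uniformly in the delays~\cite[Chapter VII]{Asmussen}. Use this coupling, with the same inputs in two chains. After the coupling time, the supremum distance between the distribution functions of the two pools cannot increase, by~\eqref{eq:split}. It is also at most $h$. As in Lemma~\ref{lem:meet}, each admission step ends with $h<\varepsilon$ with probability at least $\varepsilon^3/4$, for every small $\varepsilon$. So the distance tends to $0$, uniformly as claimed.

To construct the stationary chain, start at time $-k$ with $(h,w)$ stationary and $P$ proportional to Lebesgue measure, and let $k\to\infty$. By the same argument, the distribution functions converge uniformly almost surely. The conditional law of $w$ and the absence of fixed atoms are preserved by each step and by this limit.

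Finally, the outputs and the inputs of $n$ steps have the same sum, up to measures of mass at most $1$. The masses of the outputs are the successive requests. Dividing by $n$ shows that $T(Q)\in\Qcal$.
\end{proof}

We record two consequences. First, for fixed $\rho$, \emph{ties} $w=|P|$ and $w=P[0,\rho]$ have probability zero in the stationary chain. Indeed, the sequence of pools from which a request might be served does not depend on its size. Second, an input of mass $u$ causes no admission with probability $(1-u)^2$. We will combine this with the inequality
\begin{equation}\label{eq:bath}
\E\big[(1-U)^2V\big]\ge\int_0^{\E V}s^2\,ds=\frac{(\E V)^3}{3},
\end{equation}
which holds when $U$ is uniform and $0\le V\le1$, whatever their joint law.

For $Q,Q'\in\Qcal$ let
\[
d(Q,Q')=\min\ \E\int_0^1\big|m[0,\rho]-m'[0,\rho]\big|\,d\rho ,
\]
where the minimum is over couplings with $|m|=|m'|$. The function $d$ is jointly convex and lower semicontinuous. It is at most $1$, and it vanishes only when $Q=Q'$.

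\begin{lemma}\label{lem:contr}
$d(T(Q),T(Q'))\le d(Q,Q')-d(Q,Q')^4/48$.
\end{lemma}

\begin{proof}
Feed two stationary chains with optimally coupled inputs and the same requests, so that they share $(h,w)$. Their outputs define a coupling of $T(Q)$ and $T(Q')$ with equal masses. Fix $\rho$, and let $\delta$ denote the difference between the masses that two paired measures give to $[0,\rho]$. For an input, $\E\delta=0$. Put $b(\rho)=\E|\delta|$.

Admissions preserve the sum of the $|\delta|$, and merging can only reduce it. By stationarity, the mean of $|\delta|$ under the output coupling is $b(\rho)$ minus the mean reduction per step. Consider two successive inputs, with differences $\delta_1$ and $\delta_2$. If the first causes no admission, the reduction over the two steps is at least
\[
|\delta_1|+|\delta_2|-|\delta_1+\delta_2|\ge2\delta_1^+\delta_2^- .
\]
By~\eqref{eq:bath}, the mean reduction per step is at least $\frac13(b(\rho)/2)^4$. Integrate over $\rho$ and apply Jensen's inequality.
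\end{proof}

\subsection*{Comparison with the Finite System}

\begin{lemma}\label{lem:local}
Consider initial states with $\mu\to Q\in\Qcal$ as $L\to\infty$, and fix $j$. Record the pool profile and the head after $k$ steps, the next $j$ departing profiles, and the next $j$ requests. As $L\to\infty$ and then $k\to\infty$, this record converges in law to the corresponding record of the stationary chain fed by $Q$. The convergence in $k$ is uniform over all such sequences of initial states. The same holds if a given channel is conditioned to depart at step $k+1$ and its profile is omitted from the record.
\end{lemma}

\begin{proof}
Pass to a subsequence along which the initial pool and head converge. Each departing channel is uniform among $R\sim N$ channels. Over a fixed number of steps, the departing profiles are therefore asymptotically independent with law $Q$, and independent of the requests. The conditioning multiplies the law of the first $k$ steps by a bounded density that tends to $1$ in probability. The evolution is continuous in its data unless some comparison gives $w=h$, which has probability zero in the limit. Lemma~\ref{lem:pool} completes the proof.
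\end{proof}

The limit has no fixed atoms and no ties. So whenever $x/L\to\rho$, the convergence extends to the numbers $y_\Gamma(x)$ and to the comparisons between $w$ and $H(x)$. The same proof, applied to pool chains, shows that $T$ is continuous.

A \emph{typical} step or admission means the Palm version of the stationary process. The state before a typical step has law $\pi$ weighted by $R/\E_\pi R$. This law is stationary for the sequence of steps, and by Lemma~\ref{lem:size}(b) it is within $o(1)$ of $\pi$ in total variation. For a typical admission, we weight further by the number of admissions in the step, which has mean $1$ and bounded second moment. Events of vanishing probability thus keep a vanishing probability under both weightings.

\subsection*{Proof of Theorem~\ref{thm:mf}}

Consider the stationary process $(\mu_t,\,t\in\mathbb R)$ and a continuous function $\psi$ on $\mathcal M$. The process $\langle\mu_t,\psi\rangle$ jumps at rate $R$, by amounts dominated by $(Z+1)\|\psi\|_\infty/N$. By Lemma~\ref{lem:size}(b), the processes $(\mu_t)$ are tight and their limits are continuous. The limits take values in $\Qcal$, by the same lemma and because the channels cover the spectrum up to measure $1$.

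Group the steps in blocks of $k$. By Lemma~\ref{lem:local}, a block that starts with $\mu$ near $Q\in\Qcal$ changes $N\langle\mu,\psi\rangle$ in mean by $k(\langle T(Q)-Q,\psi\rangle+\theta)$. Here $\theta$ is arbitrarily small if $k$ is large, and then $L$ is large and $\mu$ is near enough to $Q$. This is uniform in $Q$ by compactness. Over $O(N)$ steps, the centered block increments of $\langle\mu,\psi\rangle$ form a martingale with variance $O(k/N)$. Steps occur at rate $N(1+o(1))$. Hence every limit path $(Q_t)$ solves $\dot Q_t=T(Q_t)-Q_t$ weakly on $\mathbb R$, that is,
\[
Q_t=\int_0^\infty e^{-s}\,T(Q_{t-s})\,ds .
\]
For two $\Qcal$-valued solutions, put $D=\sup_{t,t'}d(Q_t,Q'_{t'})$. Convexity and Lemma~\ref{lem:contr} give $D\le D-D^4/48$, so $D=0$. There is thus exactly one solution, and it is constant. Since constant solutions are the fixed points of $T$, this proves the existence and uniqueness of $Q_*$ and the convergence of $\mu$. The convergence of the pool follows from Lemma~\ref{lem:local}, applied to the stationary sequence of steps.

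For (b), fix $\rho\in(0,1)$ and put $x=\rho L$. The first gap starts at or after $x$ exactly when $H(x)=0$. In view of (a), it suffices to prove that
\begin{equation}\label{eq:thin}
\lim_{\varepsilon\to0}\limsup_{L\to\infty}\P(0<H(x)<\varepsilon)=0 .
\end{equation}
We work with the stationary sequence of steps. Call a container \emph{thin} if $0<y_\Gamma(x)<\varepsilon$, and let $f$ be the fraction of channels that are thin. Call an admission \emph{exceptional} if $w\le\varepsilon$ or $|H(x)-w|\le\varepsilon$. By Lemma~\ref{lem:local}, the mean number of exceptional admissions per step has an upper limit $\gamma(\varepsilon)$ that tends to $0$ with $\varepsilon$.

The number of thin containers increases only at exceptional admissions, and then by at most $2$. Merging reduces it if a thin channel departs without causing an admission and another thin channel departs next. Apply Lemma~\ref{lem:local} along a subsequence, with thinness carried as a mark on the profiles. By~\eqref{eq:bath}, this two-step event has probability at least $\E f^4/3-o(1)$. Stationarity now gives $\limsup_L\E f^4\le12\gamma(\varepsilon)$.

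If the pool is thin after $k$ steps, then during those steps a thin channel departed, or an admission was exceptional, or $H(x)$ never vanished. For fixed $k$, the first two events have small probability when $\varepsilon$ is small. In the third case, nothing to the right of $x$ was allocated, so the $k$ departing channels held less than $1$ in total to the right of $x$. The probability of this tends to $0$ as $L\to\infty$ and then $k\to\infty$. This proves~\eqref{eq:thin}. \qed

\section{Numbers of Fragments}\label{sec:frag}

Define
\[
p(\rho)=Q_*\big\{m:m(\rho,1]=0\big\},\qquad \eta(\rho)=\E\,P_*[0,\rho].
\]
Since $T(Q_*)=Q_*$, the number $p(\rho)$ is also the mean number of outputs per step with threshold at most $\rho$. A threshold equal to $\rho$ requires an atom at $\rho$ or a tie. So $p$ is continuous, with $p(0)=0$ and $p(1)=1$. We also write $p$ for the corresponding probability measure.

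\begin{theorem}\label{thm:lln}
The function $\eta$ has a continuous positive derivative on $(0,1)$. Let $x_i$ and $r_i$ be the positions and ages of the cuts present at a fixed time in the stationary process. As $L\to\infty$,
\[
\frac1{L^2}\sum_i\delta_{(x_i/L,\;r_i/L)}\longrightarrow 2e^{-2\eta'(\rho)s}\,p(d\rho)\,ds
\]
weakly on $[0,1]\times[0,\infty)$, in probability. Moreover,
\[
\E_\pi\Big|\frac F{L^2}-\beta\Big|\longrightarrow0,\qquad\text{where }\ \beta=\int_0^1\frac{p(d\rho)}{\eta'(\rho)}\in(0,\infty).
\]
\end{theorem}

In particular, the average number $F/R$ of fragments per channel is asymptotic in probability to $\beta/(2\alpha)$. To prove the theorem, we follow one side of a cut through the successive channels that hold it.

\subsection*{A Tagged Point}

Fix $\rho\in(0,1)$. The \emph{type} of a profile is the pair $\tau=(y,z)$ of its masses in $[0,\rho]$ and $(\rho,1]$. Types lie in the compact triangle $\{y,z\ge0,\ y+z\le1\}$. Insert an input of type $\tau$, carrying a tag, into the stationary chain fed by $Q_*$. The tag stays in the pool until the first admission with $w>P[0,\rho]$, and leaves with that output. Let $K(\tau,\cdot)$ be the law of the type of this output. Let $g(\tau)$ be the mean number of steps that end with the tag in the pool.

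\begin{lemma}\label{lem:tag}
The function $g$ is continuous. The kernel $K$ is Feller and has a unique invariant law $\kappa$.
\end{lemma}

\begin{proof}
While the tag is in the pool, no mass to the right of $\rho$ is removed. The tag therefore leaves by the time the inputs have brought mass $1$ to the right of $\rho$, and this time has a geometric tail. Since ties have probability zero, $g$ and $K$ are continuous in $\tau$. An invariant law exists by compactness.

With positive probability $P_*[0,\rho]>0$. In that case the tag almost surely leaves with a type having both coordinates positive. Now suppose that it enters with $y,z>0$. With positive probability it finds $h<y/4$ and $y/2<w<3y/4$. The head is then admitted and the tag stays. The pool now has mass $H_1>y/4$ in $[0,\rho]$, mass at least $z$ in $(\rho,1]$, and total mass less than $1$. Let $y'\in(0,y/4)$ and $z'\in(0,z)$. If the next two requests are $H_1-y'$ and $y'+z'$, the tag leaves with type $(y',z')$.

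Hence each $K^2(\tau,\cdot)$ dominates a positive multiple of Lebesgue measure on some square $(0,\varepsilon)^2$. No two of these laws are mutually singular. So $K$ cannot have two disjoint absorbing sets, and its invariant law is unique.
\end{proof}

Put $a(\rho)=\int g\,d\kappa$. This is positive, because $g(y,z)\ge(1-y-z)^2$ and outputs almost surely have mass less than $1$.

\begin{proposition}\label{prop:occ}
For each $L$, take an initial state and a point $x$, with $\mu_0\to Q_*$ and $x/L\to\rho\in(0,1)$. Assume that, for every $S$ and every neighborhood $\Ncal$ of $Q_*$,
\begin{equation}\label{eq:good}
\frac1L\,\E\int_0^{SL}\ind{\mu_t\notin\Ncal}\,dt\longrightarrow0 .
\end{equation}
Let $A(t)$ be the time that a given side of $x$ spends in the pool during $[0,t]$. Then $A(sL)\to s\,a(\rho)/2$ in mean, for every $s\ge0$.
\end{proposition}

\begin{proof}
The left side of $x$ leaves the pool when $w\ge H(x)$, and the right side when $w>H(x)$. Up to ties, both follow the rule for the tag. The history of the side divides into cycles. In cycle $j$, it spends an exponential time of mean $1$ in a channel whose type, taken at $x$, is $\tau_j$. It then spends a time $\Theta_j\ge0$ in the pool.

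A stay in the pool ends by the time the channels have released measure $1$ to the right of $x$. Suppose that $x\le(1-\varepsilon)L$ and $L$ is large. The channels hold at least $\varepsilon L-1$ to the right of $x$. By Chebyshev's inequality, they release measure $1$ there within time $C/(\varepsilon L)$ with probability at least $1/2$. Therefore, whatever the state at the start of the stay,
\begin{equation}\label{eq:tail}
\P(N\Theta_j>t)\le Ce^{-c\varepsilon t}.
\end{equation}
The same bound holds for an initial stay in the pool, which can thus be ignored.

For a continuous function $\varphi$ of the type, put
\[
Y_j=\varphi(\tau_{j+1})-K\varphi(\tau_j)+N\Theta_j-g(\tau_j).
\]
We claim that $L^{-1}\sum_{j\le sL}Y_j\to0$ in probability. Fix $\gamma>0$. Condition on the index of the step at which the channel of cycle $j$ departs, and on the history up to the moment when exactly $k$ other steps remain before it. If that moment precedes the cycle, use the start of the cycle instead. Call the cycle \emph{regular} if the moment lies within the cycle and $\mu\in\Ncal$ at that moment. Use Lemmas~\ref{lem:local} and~\ref{lem:tag}, the bound~\eqref{eq:tail}, and the compactness of the set of types. They allow us to choose $k$ and then $\Ncal$ so that, for large $L$, the conditional mean of $Y_j$ in a regular cycle is at most $\gamma$ in absolute value. Here we used that the mean time between steps is $1/R\sim1/N$.

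Only $o(L)$ of these cycles are irregular, in probability. To see this, take a neighborhood $\Ncal'$ of $Q_*$ whose closure lies in the interior of $\Ncal$, and on which $R\ge N/2$. With high probability, the cycles end before time $(s+1)L$. The tagged channel departs at rate $1$, so by~\eqref{eq:good} only $o(L)$ of its departures occur from states outside $\Ncal'$. There are $O(L^2)$ steps in all, and with high probability none has more than $\sqrt L$ admissions. Thus $\mu$ never moves from outside $\Ncal$ into $\Ncal'$ within $k$ steps. Finally, while $R$ is of order $N$, a given channel departs within $k$ steps with probability $O(k/N)$.

The variables $Y_j$ have bounded conditional second moments, and after centering they are martingale differences. The claim follows.

Subtracting the case $\varphi=0$ gives $L^{-1}\sum_{j\le sL}(\varphi(\tau_{j+1})-K\varphi(\tau_j))\to0$. Every limit of the empirical law of the $\tau_j$ is therefore invariant for $K$, and so equals $\kappa$. The case $\varphi=0$ then gives $\sum_{j\le sL}\Theta_j\to s\,a(\rho)/2$. The number of cycles completed by time $sL$ is $sL(1+o(1))$. This proves convergence in probability, and~\eqref{eq:tail} gives uniform integrability.
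\end{proof}

By conditioning, the proposition also applies to random initial states for which $\mu_0\to Q_*$ in probability and~\eqref{eq:good} holds. By Theorem~\ref{thm:mf}, this includes $\pi$. Hence
\[
L\,\pi(x\text{ is in the pool})=\E_\pi A(L)\longrightarrow a(\rho)/2\qquad\text{whenever }x/L\to\rho\in(0,1).
\]
Since this holds along every such sequence, $a$ is continuous. By~\eqref{eq:tail}, the left side is at most $C/\varepsilon$ for $x\le(1-\varepsilon)L$ and large $L$. Dominated convergence gives $\eta(\rho)=\lim\E_\pi H(\rho L)=\frac12\int_0^\rho a$. Therefore
\begin{equation}\label{eq:eta}
\eta'=a/2\ \text{ on }(0,1),\qquad \eta'\le C/\varepsilon\ \text{ on }(0,1-\varepsilon].
\end{equation}
The continuity of $a$ also makes Proposition~\ref{prop:occ} uniform for $x/L$ in compact subsets of $(0,1)$. In particular, $x$ may depend on the initial state.

\subsection*{Simultaneous Removal of Cuts}

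Fix $S$ and consider the stationary process on $[-SL,0]$. Let $B$ be the number of cuts created in this period. Let $D$ be the largest number of them that disappear in a single step of the period.

\begin{lemma}\label{lem:sim}
$D/L^2\to0$ in probability.
\end{lemma}

\begin{proof}
Put $r=L^{-3/2}$. Call a cut \emph{crowded} if it is created within distance $r$ of an end of the gap that it divides. Consider a typical request at the moment it is drawn. By~\eqref{eq:FG} and Lemma~\ref{lem:size}(b), the pool then has $O(L)$ gaps in probability, and each of the next $k$ departing channels has $O(L)$ fragments in probability. So the sizes that would produce a crowded cut within $k$ further steps form a set of measure $O(rL)=o(1)$ in probability. Admissions and steps have the same rate, so the mean wait of a head is one step. It waits more than $k$ steps with probability at most $1/k$. Hence the number $B'$ of crowded cuts created in the period has mean $o(L^2)$.

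The cuts that disappear in one step are endpoints of fragments of the departing channel. At most $1/r$ of these fragments have length $r$ or more. If a shorter one has an endpoint created in the period, then its younger endpoint is a crowded cut created in the period. Thus $D\le2/r+2B'$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lln}}

The assertion about $\eta$ follows from~\eqref{eq:eta}. Let $i$ now range over all cuts created in $[-SL,0]$, whether or not they survive. Cut $i$ is created at position $x_i$ and time $-r_i$.

A threshold is at most $\rho L$ exactly when $w\le H(\rho L)$. The block argument in the proof of Theorem~\ref{thm:mf} shows that the number of such admissions in one time unit, divided by $N$, tends to $p(\rho)$ in mean. By stationarity,
\begin{equation}\label{eq:birth}
\frac1{L^2}\sum_i\delta_{(x_i/L,\;r_i/L)}\longrightarrow2\,p(d\rho)\,ds\quad\text{on }[0,1]\times[0,S]
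\end{equation}
in probability, and $B/L^2\to2S$ in mean.

Let $\varphi$ be continuous with compact support in $(0,1)\times[0,S]$. Put
\[
\varphi_i=\varphi(x_i/L,r_i/L),\qquad\lambda_i=2\eta'(x_i/L)\,r_i/L .
\]
Both numbers are known when the cut is created. From now on we consider only cuts with $\varphi_i\neq0$. Let $\Lambda_i(t)$ be the sum of the times that the two sides of $x_i$ spend in the pool during $[-r_i,t]$. Apply Proposition~\ref{prop:occ} from the end of the step of a typical admission. Its conclusion is uniform in $s\le S$, by monotonicity. So for every $\gamma>0$,
\begin{equation}\label{eq:haz}
\E\,\#\{i:|\Lambda_i(0)-\lambda_i|>\gamma\}=o(L^2).
\end{equation}

While it exists, cut $i$ disappears at rate $d\Lambda_i/dt$. Choose a constant $\bar\lambda$ larger than all possible values of $\lambda_i+1$. Let $M_i(t)$ be the process $\ind{i\text{ exists at }t}e^{\Lambda_i(t)}$, stopped when $\Lambda_i$ reaches $\bar\lambda$, and set equal to $1$ before time $-r_i$. It is a martingale bounded by $e^{\bar\lambda}$. By~\eqref{eq:haz},
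\[
\sum_i\varphi_i\ind{i\text{ exists at }0}=\sum_i\varphi_ie^{-\lambda_i}M_i(0)+o(L^2)\qquad\text{in mean}.
\]
The martingale $W(t)=\sum_i\varphi_ie^{-\lambda_i}(M_i(t)-1)$ has finite variation, and it jumps only when cuts disappear. Its quadratic variation is therefore $O(DB)$. Since $D\le B$ and $B/L^2$ is uniformly integrable, Lemma~\ref{lem:sim} gives $\E\sqrt{DB}=o(L^2)$. By the Burkholder--Davis--Gundy inequality, $\E|W(0)|=o(L^2)$. With~\eqref{eq:birth}, we obtain
\[
\frac1{L^2}\sum_i\varphi_i\ind{i\text{ exists at }0}\longrightarrow\iint\varphi(\rho,s)\,2e^{-2\eta'(\rho)s}\,p(d\rho)\,ds\qquad\text{in mean}.
\]

It remains to remove the restriction on the support of $\varphi$. By Lemma~\ref{lem:meet}, the mean number of existing cuts older than $SL$ is at most $CL^2e^{-cS}$. By the same lemma, the mean number outside $[\varepsilon L,(1-\varepsilon)L]$ is at most $CL^2(p(\varepsilon)+1-p(1-\varepsilon)+o(1))$. Letting $S\to\infty$ and $\varepsilon\to0$ gives the weak convergence, and shows that $(\sigma-1)/L^2\to\beta$ in mean. By~\eqref{eq:FG}, $\beta$ is finite and $G/L^2\to0$ in mean. Finally, $\beta>0$ because $\eta'$ is finite on $(0,1)$. \qed

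\medskip
The theorem also shows that the relaxation time given by Theorem~\ref{thm:erg} is sharp up to a logarithmic factor. For fixed $s$, some initial cut of the stationary process survives to time $sL$ with probability tending to $1$. On the other hand, $\pi$ almost surely puts no cut at a prescribed point. So from a typical initial state, the total variation distance to $\pi$ at time $sL$ tends to $1$.

\section{The Shape of a Channel}\label{sec:dim}

\begin{theorem}\label{thm:dim}
For $Q_*$-almost every $m$, the support of $m$ has Hausdorff dimension and box dimension $1/2$. Moreover, $m$ vanishes on every Borel set of Hausdorff dimension less than $1/2$.
\end{theorem}

\begin{proof}
In the stationary chain fed by $Q_*$, inputs and outputs have the same intensity. So for a bounded function $\Psi$ of a measure, the effects of merging and dividing balance:
\begin{equation}\label{eq:bal}
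\E\big[\Psi(P_*+m)-\Psi(P_*)-\Psi(m)\big]=\E\sum\big[\Psi(m'+P')-\Psi(m')-\Psi(P')\big].
\end{equation}
Here $m$ is the input of one step, and the sum runs over the admissions of that step, with output $m'$ and remaining pool $P'$. Let $I$ be an interval of length $\ell$.

\smallskip\noindent\emph{Upper bound.}
Put $f=\P(m(I)>0)$ and $q=\P(P_*(I)>0)$, and let $\Psi$ be the indicator that $I$ has positive mass. Both $m'$ and $P'$ can charge $I$ only if the threshold lies in the closure of $I$. So~\eqref{eq:bal} gives $qf\le p(I)$.

We next show that $f\le204q$. A step has at most two outputs of mass greater than $0.9$. Given the input, their mean number is at most $\P(w>0.9)+0.1\,\E Z<1/2$. An output can charge $I$ only if the pool or the input does. Hence
\[
Q_*\{m(I)>0,\ |m|>0.9\}\le2q+f/2 .
\]
An input of mass at most $0.9$ causes no admission with probability at least $1/100$. So $q\ge(f/2-2q)/100$, as required.

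Therefore $f\le\sqrt{204\,p(I)}$. By the Cauchy--Schwarz inequality, $m$ charges on average at most $\sqrt{204\,n}$ of the cells of a partition of $[0,1]$ into $n$ equal intervals. The Borel--Cantelli lemma along $n=2^j$ shows that the support has upper box dimension at most $1/2$.

\smallskip\noindent\emph{Lower bound.}
Let $I\subset[0,1-\varepsilon]$ and take $\Psi(m)=m(I)^2$. By~\eqref{eq:eta}, the left side of~\eqref{eq:bal} is $\ell\,\E P_*(I)\le C\ell^2/\varepsilon$.

Let $m_\varepsilon\le m$ be the measure with distribution function $(m[0,\rho]\wedge(1-\varepsilon)-\varepsilon)^+$, and put $v=m_\varepsilon(I)$. Measure mass cumulatively from the left. If $v>0$, then in $m$ the interval $I$ covers a range $J\subset[\varepsilon,1-\varepsilon]$ of cumulative mass, of length $v$. In $P_*+m$ it covers the range $b+J$, where $b\le h$ is the mass of $P_*$ to the left of $I$.

The event $\{h<\varepsilon\}$ has probability at least $\varepsilon$, and on it $b+J\subset(h,1)$. By Lemma~\ref{lem:pool}, $w$ then lies in the middle third of $b+J$ with conditional probability at least $v/3$. In that case the head is admitted, and both $m'(I)$ and $P'(I)$ are at least $v/3$. The right side of~\eqref{eq:bal} is thus at least $2\varepsilon\,\E(v/3)^3$. Consequently,
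\[
\E\,m_\varepsilon(I)^3\le C\ell^2/\varepsilon^2 .
\]

Let $s<1/2$. Summing over the dyadic intervals $I\subset[0,1-\varepsilon]$ of length $\ell$, we get
\[
\E\sum_Im_\varepsilon(I)\ind{m_\varepsilon(I)>\ell^s}\le C\ell^{1-2s}/\varepsilon^2 .
\]
This is summable over dyadic $\ell$. So almost surely, for $m_\varepsilon$-almost every $\rho<1-\varepsilon$, all sufficiently small dyadic intervals $I$ containing $\rho$ satisfy $m_\varepsilon(I)\le|I|^s$. By the mass distribution principle, $m_\varepsilon$ vanishes on Borel subsets of $[0,1-\varepsilon)$ of dimension less than $s$. Now let $\varepsilon\downarrow0$ and $s\uparrow1/2$. Since $m_\varepsilon\uparrow m$, and almost surely $m\ne0$ and $m(\{1\})=0$, the theorem follows.
\end{proof}

\section{Conclusions}\label{sec:conc}

Under Linear Scan, the fragmentation process has a unique equilibrium for every $\alpha$. When requests are small, one fixed point $Q_*$ determines the shape of a channel, the position of the first gap, and the rates at which cuts are created and removed. These rates give the number of fragments in each part of the spectrum.

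Several questions remain. We have not evaluated $\beta$ or the mean position of the first gap, and we make no claim about the numerical values fitted in~\cite{CRSTZ}. The computation should be feasible, since for each $\rho$ the pool chain can be run on the pairs $(|m|,m[0,\rho])$ alone.

Our limit theorems come without rates, so the order of the fluctuations of $F$, and whether they are Normal, remain open. The distribution of the number of fragments in a single channel is also not determined here.

Finally, our proofs rely on the monotone rule~\eqref{eq:split}, which does not hold for the Circular Scan and the Largest-First Scan of~\cite{CRSTZ}. Lemmas~\ref{lem:adm}--\ref{lem:size} do not depend on the scan, but identifying the limit for those rules will need a substitute for the contraction in Lemma~\ref{lem:contr}.

\end{document}
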